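# Instantaneous control for interacting particle systems with coupled modes: how far time discretization can change the spectral decay rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the continuous- and discrete-time spectral decay rates of Cucker–Smale-type systems under instantaneous rolling horizon control (IRHC) and the associated IDA-PBC feedback. For decoupled modes, Happ, Jacob and Totzeck showed that the semi-explicit Euler scheme accelerates underdamped modes and slows down overdamped ones. We determine how far this extends to the linearized particle system at an exponentially stable target. The overdamped statement holds for arbitrary coupling, whereas the underdamped statement already fails for the centered dynamics of three particles. Suppose that there are $n$ degrees of freedom and that the time step, multiplied by any damping coefficient or undamped frequency, is at most $\varepsilon\le1/2$. Then the two rates differ at most by a factor of order $1+n/\ln(1/\varepsilon)$, and examples on the line attain this order in both directions. For small $\Delta t$, we also construct systems of $N\ge C\ln(1/\Delta t)$ particles with an external agent and uniformly bounded interactions whose centered dynamics has continuous-time rate $1/2$ and discrete-time rate of order $\ln(1/\Delta t)/N$.

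## 1 Introduction

In the model of Cucker and Smale [1], each particle relaxes its velocity towards the velocities of the others. Together with a binary interaction potential, this gives a damped mechanical system in port-Hamiltonian form [2]. In [3], Happ, Jacob and Totzeck stabilize a prescribed configuration by *instantaneous rolling horizon control* (IRHC), which takes one gradient step on a cost predicted by one semi-explicit Euler step. They interpret the resulting feedback within *interconnection and damping assignment passivity-based control* (IDA-PBC) and give sufficient conditions for convergence.

The same authors study the speed of convergence in [4]. Their reduced center of mass system splits into scalar oscillators. For each oscillator, the time discretization increases the spectral decay rate in the underdamped case and decreases it in the overdamped case [4, Lemma 3.7]. The correction term that distinguishes IRHC from IDA-PBC has no effect on underdamped rates. For the centered particle dynamics, all experiments in [4] again show a larger rate in discrete time, and rate estimates are left open. This leads to the question of what remains of these comparisons when the modes are coupled.

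In the present work, we answer this question for the linearization at an exponentially stable target. If a dominant continuous-time eigenvalue is real, the discretization always lowers the rate (Proposition 3.1). In general, for $n$ degrees of freedom and a time step of at most $\varepsilon\le1/2$ times the fastest time scale, the ratio of the two rates and its inverse are at least
$$(1-\varepsilon)\tanh\frac{\ln(2/\varepsilon)}{4n}$$
(Theorem 3.3). Underdamped particle systems on the line attain both bounds up to an absolute constant (Theorem 4.1). Hence, to retain a fixed fraction of the rate for every system, it is necessary and sufficient that $\varepsilon$ be exponentially small in $n$. Bounds on the interactions that are uniform in the number of particles do not prevent this loss. Moreover, for small feedback gains, either controller can be faster than the other by an arbitrarily large factor on the centered dynamics (Theorem 4.2).

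Time discretizations are known to lose decay through unresolved high frequencies [5]. Here, all frequencies are resolved and the cause is non-normality. For general matrices, the motion of eigenvalues under perturbations is bounded in [6] and, by means of Blaschke products, in [7]. Resolvent bounds that are linear in the dimension are proved in [8]. These results depend on the norm of the perturbation, which in our setting can be arbitrarily large compared with the decay rate. We also use a Blaschke product, but obtain a relative bound because the discretization acts like a scalar factor on the damping. The examples build on three known ideas: Veselić's solution of the inverse problem for rank-one damping [9], the factorization of Hermitian matrix polynomials [10], and the sensitivity of a Jordan block to a corner entry [11].

Section 2 introduces the models and their linearization. Section 3 contains the comparison theorems, and Section 4 contains the examples. One technical lemma is proved in the Appendix.

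## 2 System class and problem formulation

Let $E:=(\mathbb R^d)^N$ carry the inner product $\langle v,w\rangle=\frac1N\sum_jv_j\cdot w_j$. We write $E_0$ for the subspace of vectors with zero mean and $P_0$ for the orthogonal projection onto it. Following [4], we consider
$$\dot x=v,\qquad \dot v=-\Psi(x)v-\nabla\mathbb V(x)+\mathbb Bu,\qquad (\Psi(x)v)_i=\frac1N\sum_j\psi(|x_j-x_i|)(v_i-v_j).$$
The alignment function $\psi\ge0$ is continuous. The binary potential $\mathcal V\in C^2(\mathbb R^d)$ is even, and $L$ denotes the Lipschitz constant of $\nabla\mathcal V$.

**Model 2.1 (Full actuation).** The operator $\mathbb B\colon E\to E$ is surjective and $\mathbb V(x)=\frac1{2N^2}\sum_{j,k}\mathcal V(x_j-x_k)$.

**Model 2.2 (External agent).** For a symmetric positive definite $B_0\in\mathbb R^{d\times d}$, we have $(\mathbb Bu)_j=B_0u$ with $u\in\mathbb R^d$. The term $\frac1{2N}\sum_jx_j\cdot B_0x_j$ is added to $\mathbb V$.

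Let $x_{\rm des}$ be a target with $\nabla\mathbb V(x_{\rm des})=\mathbb B\hat\alpha$, and abbreviate $h:=\Delta t$. For $0<\eta<1$ and $c>0$, the *IRHC controller* is
$$u=\hat\alpha-c_1\mathbb B^*v+c_2\mathbb B^*\big(\Psi(x)v+\nabla\mathbb V(x)-\nabla\mathbb V(x_{\rm des})\big)-c_3\mathbb B^*(x-x_{\rm des}),$$
$$c_1=\frac{\eta}{h\|\mathbb{BB}^*\|},\qquad c_2=\frac{\eta}{\|\mathbb{BB}^*\|},\qquad c_3=\frac{c\eta}{(1+ch^2)\|\mathbb{BB}^*\|}.$$
The *IDA-PBC controller* has the same $c_1,c_3$ and $c_2=0$. The discrete-time closed loop updates $v$ by an explicit Euler step and then sets $x^{l+1}=x^l+hv^{l+1}$.

Put $T:=I-c_2\mathbb{BB}^*$ and $H:=\nabla^2\mathbb V(x_{\rm des})$. In the variable $y=T^{-1/2}(x-x_{\rm des})$, the linearized closed loop is $\ddot y+D\dot y+Ky=0$, where
$$D=T^{1/2}\Psi(x_{\rm des})T^{1/2}+c_1\mathbb{BB}^*,\qquad K=T^{1/2}HT^{1/2}+c_3\mathbb{BB}^*.$$
Both matrices are symmetric and $D\ge0$. In the following two cases, $E_0$ is invariant, and we call the restriction to $E_0$ the *centered dynamics*:
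$$\begin{aligned}
D&=(1-c_2)\Psi(x_{\rm des})+c_1I,& K&=(1-c_2)H+c_3I&&\text{(Model 2.1 with }\mathbb B=I),\\
D&=\Psi(x_{\rm des}),& K&=H&&\text{(Model 2.2)}.
\end{aligned}\tag{1}$$
We denote the size of $D$ and $K$ by $n$. Thus $n=Nd$ for the full and $n=(N-1)d$ for the centered dynamics. The continuous- and discrete-time eigenvalues are the zeros of the determinants of
$$Q(s):=s^2I+sD+K,\qquad Q_h(z):=(z-1)^2I+h(z-1)D+h^2zK .$$

**Definition 2.3.** The *spectral decay rates* are
$$\alpha_{\rm ct}:=-\max\{\operatorname{Re}\mu\mid\det Q(\mu)=0\},\qquad \alpha_{\rm dt}:=-\tfrac1h\ln\max\{|z|\mid\det Q_h(z)=0\}.$$
Eigenvalues attaining these maxima are *dominant*. The system is *stable* if $K>0$ and $\alpha_{\rm ct}>0$. In this case, its *damping ratio* $\xi\in(0,1]$ is the largest value of $|\operatorname{Re}\mu|/|\mu|$ over the continuous-time eigenvalues. The system is *underdamped* if neither spectrum contains a real point. It is *$\varepsilon$-resolved* if
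$$h\|D\|\le\varepsilon,\qquad h^2\|K\|\le\varepsilon^2 .$$

For a complex unit vector $y$, we write $D_y:=\langle Dy,y\rangle$, and similarly for other matrices. If $Q_h(z)y=0$, then
$$z^2-(2-hD_y-h^2K_y)z+1-hD_y=0.\tag{2}$$
The roots of (2) are non-real if and only if $(D_y+hK_y)^2<4K_y$. In that case,
$$|z|^2=1-hD_y,\qquad|1-z|^2=h^2K_y.\tag{3}$$

The next lemma turns matrices into particle systems.

**Lemma 2.4.** *Let $\Psi_*,H_*\in\mathbb R^{N\times N}$ be symmetric with zero row sums, and suppose that $\psi_{ij}:=-N(\Psi_*)_{ij}\ge0$ for $i\ne j$. Then there are a target and smooth $\psi,\mathcal V$ such that, in Model 2.1 and for $x$ near $x_{\rm des}$,*
$$\Psi(x)=\Psi_*\otimes I_d,\qquad\nabla\mathbb V(x)=(H_*\otimes I_d)(x-x_{\rm des}).$$
*Moreover, $\min\psi_{ij}\le\psi\le\max\psi_{ij}$ and $L\le C_dN\max_{i\ne j}|(H_*)_{ij}|$, where $C_d$ depends only on $d$. In Model 2.2, the same holds with $P_0\nabla\mathbb V$ in place of $\nabla\mathbb V$ and with $\|B_0\|$ added to the bound on $L$.*

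*Proof.* Take $x_{{\rm des},i}=2^ie$ for a unit vector $e$. The differences $z_{ij}=(2^i-2^j)e$, $i\ne j$, are distinct nonzero even multiples of $e$. Hence we can choose $\psi$ equal to $\psi_{ij}$ near $|z_{ij}|$. Fix a smooth even function $\varphi$ that is supported in the open unit ball and equals $|z|^2/2$ near $0$. Then
$$\mathcal V(z):=-N\sum_{i\ne j}(H_*)_{ij}\,\varphi(z-z_{ij})$$
has the required gradient, and its summands have disjoint supports. In Model 2.2, we subtract $\frac12z\cdot B_0z$ from $\mathcal V$, which cancels the confinement on $E_0$. ∎

These closed loops are exactly linear near the target. Therefore, the spectral rates in our examples are also the asymptotic rates of the nonlinear dynamics for generic small initial errors.

## 3 Comparison of continuous- and discrete-time decay rates

### 3.1 Commuting and overdamped systems

If $D$ and $K$ commute, the system splits into scalar oscillators. If it is also stable and underdamped, then (3) gives
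$$\alpha_{\rm dt}=-\tfrac1{2h}\ln(1-2h\alpha_{\rm ct})>\alpha_{\rm ct},$$
as in [4, Lemma 3.7(ii)]. The experiments in [4] use $\psi\equiv1$ and $\mathbb B=I$, so their centered damping matrix is a multiple of the identity. For IRHC with $\eta=0.4$ and $h=0.05$, the underdamped rates are $4.3$ and $5.6212$, and the fitted values in [4, Table 2] are $4.2964$ and $5.6213$.

The overdamped comparison needs no commutativity. Its proof uses the identity
$$\frac{Q_h(z)}{h^2z}=Q(s)+\frac{hs^3}{1-hs}I,\qquad z=\frac1{1-hs}.\tag{4}$$

**Proposition 3.1 (Overdamped comparison).** *Let the system be stable and $h>0$. If $\mu$ is a real continuous-time eigenvalue, then there is a discrete-time eigenvalue in $\big((1-h\mu)^{-1},1\big)$. If $\mu$ is also dominant, then*
$$\alpha_{\rm dt}<\tfrac1h\ln(1+h\alpha_{\rm ct})<\alpha_{\rm ct}.$$

*Proof.* For $s\in[\mu,0]$, the right hand side of (4) is real symmetric. It is positive definite at $s=0$ and has the negative eigenvalue $h\mu^3/(1-h\mu)$ at $s=\mu$. Thus it is singular at some $s\in(\mu,0)$. ∎

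### 3.2 A two-sided bound for coupled modes

The main tool estimates how close to the imaginary axis an eigenvalue can move when the damping is multiplied by a complex number.

**Lemma 3.2.** *Let $M>0$, $K>0$ and $D\ge0$ be real symmetric $n\times n$ matrices. Suppose that the zeros $\mu_1,\dots,\mu_{2n}$ of $\det(s^2M+sD+K)$ satisfy $\operatorname{Re}\mu_j\le-\alpha<0$ and $|\operatorname{Re}\mu_j|\le\xi|\mu_j|$ with $\xi\le1$. Let $\sigma^2M+\tau\sigma D+K$ be singular, where $\operatorname{Re}\sigma\le0$ and $|\tau-1|\le e^{-\ell}|\tau+1|$ for some $\ell>0$. Then*
$$-\operatorname{Re}\sigma\ge\alpha\tanh\frac{\ell}{2n(1+\xi^2)}.$$

*Proof.* In this proof, let $Q(s)=s^2M+sD+K$ and $\sigma=-\delta+i\omega$. We may assume that $\delta<\alpha$. Since $\operatorname{Re}(-\sigma)\ge0$, the matrix $S:=Q(-\sigma)^{-1}Q(\sigma)$ is well defined. A null vector $y$ of $\sigma^2M+\tau\sigma D+K$ satisfies
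$$Q(\sigma)y=(1-\tau)\sigma Dy,\qquad Q(-\sigma)y=-(1+\tau)\sigma Dy.$$
Hence $(\tau-1)/(\tau+1)$ is an eigenvalue of $S$.

Next, we show that all eigenvalues of $S$ lie in the closed unit disc. Let $Sw=\lambda w$ with $\|w\|=1$, and put $q(s):=M_ws^2+D_ws+K_w$. Then $q(\sigma)=\lambda q(-\sigma)$ and
$$|q(-\sigma)|^2-|q(\sigma)|^2=4\delta D_w\big(M_w|\sigma|^2+K_w\big)\ge0.$$
For $\delta>0$, we have $q(-\sigma)\ne0$ and thus $|\lambda|\le1$. This argument applies to every $\sigma$ in the open left half-plane, so the case $\delta=0$ follows by continuity. Since the $\mu_j$ are symmetric under conjugation, we obtain
$$\prod_{j=1}^{2n}\Big|\frac{\sigma-\mu_j}{\sigma+\bar\mu_j}\Big|=|\det S|\le e^{-\ell}.\tag{5}$$

Write $\mu_j=-a_j+ib_j$. The negative logarithm of the $j$th factor in (5) is
$$\ell_j=\frac12\ln\frac{(a_j+\delta)^2+(\omega-b_j)^2}{(a_j-\delta)^2+(\omega-b_j)^2},$$
which is nonincreasing in $|\omega-b_j|$. Thus $\ell_j\le2\operatorname{artanh}(\delta/\alpha)$ for all $j$.

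At least $n$ indices satisfy $\omega b_j\le0$ and hence $|\omega-b_j|\ge|b_j|$. For these indices, $\ell_j\le2\operatorname{Re}\operatorname{artanh}(r_j)$ with $r_j:=-\delta/\mu_j$. We have $\operatorname{Re}r_j\le\xi^2\delta/\alpha$ and $|r_j|^k\le\xi^2(\delta/\alpha)^k$ for $k\ge3$. The power series of $\operatorname{artanh}$ therefore gives $\ell_j\le2\xi^2\operatorname{artanh}(\delta/\alpha)$. Summing over all $j$ yields $\ell\le2n(1+\xi^2)\operatorname{artanh}(\delta/\alpha)$. ∎

To apply the lemma, we use three identities, which follow by expanding both sides. The first one is
$$\frac{Q_h(e^{2\nu})}{h^2e^{2\nu}}=\sigma^2I+\tau\sigma D+K,\qquad\sigma=\tfrac2h\sinh\nu,\quad\tau=e^{-\nu}.\tag{6}$$
With $M_h:=I-\frac h2D-\frac{h^2}4K$, the other two are
$$\frac{4Q_h(z)}{h^2(z+1)^2}=w^2M_h+wD+K,\qquad w=\frac2h\,\frac{z-1}{z+1},\tag{7}$$
$$\frac{Q(\frac2h\sinh\nu)}{\cosh^2\nu}=\sigma^2M_h+\tau\sigma D+K,\qquad\sigma=\tfrac2h\tanh\nu,\quad\tau=\frac{1+\sinh\nu}{\cosh\nu}.\tag{8}$$

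**Theorem 3.3 (Two-sided comparison).** *Let the system be stable and $\varepsilon$-resolved with $0<\varepsilon\le1/2$.*

*(i) With $\Gamma:=\tanh\frac{\ln(2/\varepsilon)}{4n}$, we have*
$$(1-\varepsilon)\,\Gamma\le\frac{\alpha_{\rm dt}}{\alpha_{\rm ct}}\le\frac1{(1-\varepsilon)\,\Gamma}.$$

*(ii) Let $\xi$ be the damping ratio and define $\ell>0$ by $\cosh\ell=(1+e^{-h\alpha_{\rm dt}})/\varepsilon$. Then*
$$\frac{\sinh(h\alpha_{\rm dt})}h\ge\frac{\alpha_{\rm ct}}{\tanh\ell}\,\tanh\frac\ell{2n(1+\xi^2)}.$$

*Proof.* We start with (ii). Let $z$ be a dominant discrete-time eigenvalue. The product of all $2n$ eigenvalues is $\det(I-hD)\ge(1-\varepsilon)^n$, so
$$e^{-h\alpha_{\rm dt}}=|z|\ge\sqrt{1-\varepsilon}.\tag{9}$$
The two roots of (2) have their product in $[1/2,1]$ and their sum in $[5/4,2)$, and the polynomial is positive at $1$. Hence either $z\in(0,1)$, or $z$ is non-real with $\operatorname{Re}z>0$ and $|z|\le1$. By (9) and (3), we have $0<|1-z|\le\varepsilon$ in both cases.

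Write $z=e^{2\nu}$ with $\nu=-a+ib$, where $a=h\alpha_{\rm dt}/2\ge0$ and $|b|<\pi/4$. In (6), we have $-\operatorname{Re}\sigma=\frac2h\sinh a\cos b$ and
$$\Big|\frac{\tau-1}{\tau+1}\Big|^2=\frac{\cosh a-\cos b}{\cosh a+\cos b}=:e^{-2\ell'}.$$
Thus $\tanh\ell'=\cos b/\cosh a$ and $\cosh\ell'=(1+|z|)/|1-z|\ge\cosh\ell$. Applying Lemma 3.2 and dividing by $\tanh\ell'$ gives (ii) with $\ell'$ in place of $\ell$. For $k\ge1$, the function $\tanh(x/k)/\tanh x$ is nondecreasing on $(0,\infty)$, because $k\sinh(2x/k)\le\sinh2x$. This proves (ii).

By (9), we have $e^\ell\ge2\cosh\ell-1\ge2/\varepsilon$ and $\sinh(h\alpha_{\rm dt})\le h\alpha_{\rm dt}/\sqrt{1-\varepsilon}$. Together with $\xi\le1$, this gives the lower bound in (i). In particular, $\alpha_{\rm dt}>0$.

For the upper bound, note that $M_h>0$. By (7) and (9), every zero $w$ of $\det(w^2M_h+wD+K)$ comes from a discrete-time eigenvalue $z$ and satisfies
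$$-\operatorname{Re}w=\frac2h\,\frac{1-|z|^2}{|1+z|^2}\ge\frac2h\tanh\frac{h\alpha_{\rm dt}}2\ge(1-\varepsilon)^{1/4}\alpha_{\rm dt}.$$
Let $\mu$ be a dominant continuous-time eigenvalue. It solves $\mu^2+D_y\mu+K_y=0$ for some unit vector $y$, so $h|\mu|\le\varepsilon$. We now write $\mu=\frac2h\sinh\nu$ with $\nu=-a+ib$ and $|b|<\pi/2$. Then
$$\alpha_{\rm ct}=\tfrac2h\sinh a\cos b,\qquad\sinh^2a+\sin^2b\le\varepsilon^2/4.$$
The quantities in (8) satisfy
$$\Big|\frac{\tau-1}{\tau+1}\Big|=\frac{e^a|\sinh\nu|}{|1+\cosh\nu|}\le\frac{1+\varepsilon}{1+\cos b}\cdot\frac\varepsilon2\le\frac\varepsilon2,$$
$$0<-\operatorname{Re}\sigma=\frac2h\,\frac{\sinh a\cosh a}{\sinh^2a+\cos^2b}\le\alpha_{\rm ct}\frac{\cosh a}{\cos^3b}\le\frac{\alpha_{\rm ct}}{(1-\varepsilon^2/4)^2}\le\frac{\alpha_{\rm ct}}{(1-\varepsilon)^{3/4}}.$$
Lemma 3.2 with $M=M_h$ and $\xi=1$ yields $\alpha_{\rm ct}\ge(1-\varepsilon)\Gamma\alpha_{\rm dt}$. ∎

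## 4 Examples

The following picture motivates the constructions. A disturbance passes through all $n$ modes almost without loss, which takes a time of order $n/\alpha_{\rm ct}$, and is then absorbed by a perfectly matched damper. The discretization detunes the damper and reflects a fraction of order $\varepsilon$. The resulting echoes decay at a rate of order $\alpha_{\rm ct}\ln(1/\varepsilon)/n$.

### 4.1 Sharpness of the two-sided bound

**Theorem 4.1 (Sharpness).** *Consider Model 2.1 with $d=1$, $\mathbb B=I$, $N\ge3$ and $n=N-1$. Fix $h,c>0$, $0<\varepsilon\le1/2$ and one of the two controllers. Define $\ell>0$ and $R$ by*
$$\cosh\ell=\frac2\varepsilon,\qquad R(\vartheta):=\frac{\sinh(\ell/n)}{\cosh(\ell/n)+\cos\vartheta}.$$
*There are two sequences of data $(\psi,\mathcal V,x_{\rm des},\eta)$ with stable, $\varepsilon$-resolved and underdamped centered dynamics such that:*

*(i) along the first sequence, $\xi\to0$ and $\limsup\alpha_{\rm dt}/\alpha_{\rm ct}\le R(\frac\pi{2n})/\tanh\ell$;*

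*(ii) along the second sequence, $\limsup\alpha_{\rm ct}/\alpha_{\rm dt}\le R(\frac\pi n)\tanh\ell$.*

*Proof.* Fix $\phi\in(0,\pi/2)$ with $2\sin\phi<\varepsilon$. By a diagonal argument, it suffices to prove the bounds with $\ell$ defined by $\cosh\ell=1/\sin\phi$. Then $e^{-\ell}=\tan(\phi/2)$ and $\tanh\ell=\cos\phi$.

We first recall the construction from [9]. For $\alpha,\omega>0$, split
$$p(s):=\big((s+\alpha)^2+\omega^2\big)^n=p_0(s^2)+sp_1(s^2)$$
into its even and odd parts. All zeros of $p$ lie in the open left half-plane. The Hermite–Biehler theorem [12, Chapter XV] therefore gives distinct $k_j>0$ and real $g_j$ with
$$p_0(x)=\prod_{j=1}^n(x+k_j),\qquad\frac{p_1(x)}{p_0(x)}=\sum_{j=1}^n\frac{g_j^2}{x+k_j}.$$
For $K=\operatorname{diag}(k_j)$ and $D=gg^\top$, it follows that
$$\det(\sigma^2I+\tau\sigma D+K)=\frac{1+\tau}2p(\sigma)+\frac{1-\tau}2p(-\sigma).\tag{10}$$
As $\alpha\to0$, we have $K\to\omega^2I$ and $\|D\|=2n\alpha\to0$.

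Suppose that $\tau$ depends holomorphically on $\sigma$ near $i\omega$, and that the value $\chi$ of $(\tau-1)/(\tau+1)$ at $i\omega$ has modulus $e^{-\ell}$. Insert $\sigma=i\omega+\alpha w$ into (10) and divide by $(2i\omega\alpha)^n$. As $\alpha\to0$, the result converges locally uniformly to a nonzero multiple of $(w+1)^n-\chi(w-1)^n$. This polynomial vanishes at $w=(b-1)/(b+1)$ whenever $b=e^{-\ell/n+i\vartheta}$ satisfies $b^n=(-1)^n\chi$. By Hurwitz's theorem, (10) has a zero with
$$\sigma=i\omega+O(\alpha),\qquad-\operatorname{Re}\sigma=\alpha R(\vartheta)+o(\alpha).\tag{11}$$

For (i), take $\omega=\frac2h\sin\phi$. The pair $(D,K)$ has $\alpha_{\rm ct}=\alpha$ and $\xi\to0$. In (6), the point $\sigma=i\omega$ corresponds to $\nu=i\phi$. There, $\chi=-i\tan(\phi/2)$ and $d\sigma/d\nu=\frac2h\cos\phi$. Since $\chi$ is imaginary, we can choose $|\vartheta|=\pi/(2n)$. Then (11) gives
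$$\alpha_{\rm dt}\le-\tfrac2h\operatorname{Re}\nu=\alpha R(\tfrac\pi{2n})/\cos\phi+o(\alpha).$$

For (ii), take $\omega=\frac2h\tan\phi$ and $M:=I+\frac h2D+\frac{h^2}4K$. We use the pair
$$\tilde D=M^{-1/2}DM^{-1/2},\qquad\tilde K=M^{-1/2}KM^{-1/2}.$$
For this pair, the right hand sides of (7) and (8) are congruent to $w^2I+wD+K$ and $\sigma^2I+\tau\sigma D+K$. Its discrete-time eigenvalues thus correspond to $w=-\alpha\pm i\omega$, which gives $\alpha_{\rm dt}=\alpha\cos^2\phi+o(\alpha)$. In (8), at $\nu=i\phi$, we have $\chi=ie^{-i\phi}\tan(\phi/2)$, and $\mu=\frac2h\sinh\nu$ satisfies $d\mu/d\sigma=\cos^3\phi$. Choosing $|\vartheta|\le\pi/n$ in (11) yields
$$\alpha_{\rm ct}\le\alpha R(\tfrac\pi n)\cos^3\phi+o(\alpha).$$
The pair is stable. Otherwise, $\tilde K$ would have an eigenvector in $\ker\tilde D$, which would give two discrete-time eigenvalues with product $1$.

In both cases, the damping matrix tends to zero and the stiffness matrix tends to $4h^{-2}\sin^2\phi\,I$. For small $\alpha$, the pairs are therefore underdamped and $\varepsilon$-resolved, with strict inequalities. The damping has rank one, so we can identify $\mathbb R^n$ isometrically with $E_0$ such that its range is spanned by $(1,-1,0,\dots,0)$. Lemma 2.4 realizes the pair as $(\Psi(x_{\rm des}),H)$. As $\eta\to0$, the matrices in (1) converge to this pair, and the claim follows from the continuity of eigenvalues. ∎

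Since $R(\pi/n)\le\tanh(\ell/n)\le8\Gamma$, both bounds in Theorem 3.3(i) are sharp up to an absolute constant. For $N=3$, the bound in Theorem 4.1(i) equals
$$\frac{2k^2-1}{2k^2+\sqrt2k}<1,\qquad k=\cosh(\ell/2).$$
Thus three particles suffice to reverse the underdamped comparison of [4].

For weak damping, the constant is asymptotically sharp as well. If $\xi\to0$, then $h\alpha_{\rm ct}\le\xi\varepsilon\to0$, and Theorem 3.3 gives $\liminf\alpha_{\rm dt}/\alpha_{\rm ct}\ge R(0)/\tanh\ell$. This differs from the bound in Theorem 4.1(i) by a factor of at most $\cos^{-2}(\frac\pi{4n})$. For $d=1$ and fixed $\varepsilon$, the worst ratio in the limit $\xi\to0$ is therefore
$$\frac{\operatorname{arcosh}(2/\varepsilon)}{n\sqrt{4-\varepsilon^2}}\,\big(1+O(n^{-2})\big).$$

### 4.2 Uniformly bounded interactions

In the preceding examples, both rates are small. We now show that the loss also occurs when $\alpha_{\rm ct}$ and the bounds on $\psi$ and $L$ are independent of $N$.

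**Theorem 4.2 (Loss of a uniform decay rate).** *There are constants $\omega\ge10$ and $C,h_0>0$, depending only on $d$, with the following property. Let $0<h\le h_0$, and let $N\ge C\ln(1/h)$ be a multiple of $3$. All rates below refer to the centered dynamics.*

*(i) In Model 2.2, there are a target and smooth interactions with $0\le\psi\le C$ and $L\le C+\|B_0\|$ such that the centered dynamics is underdamped and*
$$\alpha_{\rm ct}=\frac12,\qquad\frac{\ln(1/h)}{CN}\le\alpha_{\rm dt}\le\frac{C\ln(1/h)}N.$$

*(ii) In Model 2.1 with $\mathbb B=I$, fix either controller and parameters with $c_1\le1$ and $c_3\le2\omega^2$. There are a target and smooth interactions with $c_1\le\psi\le C$ and $L\le C$ such that the centered dynamics is underdamped and*
$$\alpha_{\rm ct}=\frac12+c_1,\qquad\alpha_{\rm dt}\le2c_1+\frac{C\ln(1/h)}N.$$
*If $|c_3-\omega^2|\le\omega$, then also $4L<c_3$.*

*(iii) In (ii), assume that $|c_3-\omega^2|\ge\omega$ and $N\ge C\ln(1/\eta)$. Apply the other controller, with the same parameters, to the same particle system. Then the centered dynamics is stable, has no real continuous-time eigenvalue, and satisfies*
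$$\alpha_{\rm ct}\le2c_1+\frac{C\ln(1/\eta)}N.$$

For $\mathbb B=I$, the inequality $4L<c_3$ is the condition for global continuous-time convergence of IRHC in [4, Theorem 3.3(i)]. It holds in (ii) for $c=h^{-2}$, $\eta=2h^2(\omega^2+\omega)$ and small $h$. With these parameters, $\alpha_{\rm ct}\ge1/2$, whereas $\alpha_{\rm dt}=O(h+\ln(1/h)/N)$.

The construction uses the lower triangular matrix $\Lambda\in\mathbb R^{m\times m}$, $m\ge3$, whose nonzero entries are
$$\Lambda_{11}=\Lambda_{mm}=\tfrac34,\qquad\Lambda_{kk}=1\ \ (1<k<m),\qquad\Lambda_{k+1,k}=-1,\qquad\Lambda_{m1}=-\tfrac12.$$
The following lemma provides the slow eigenvalue. Its proof is given in the Appendix.

**Lemma 4.3.** *For $\omega\ge10$ and $C_0\ge1$, there are $\theta_1,C_1>0$ with the following property. Let $0<\theta\le\theta_1$ and $m\ge C_1\ln(1/\theta)$. Let $\kappa$ be holomorphic on the disc $|\zeta|<1/8$ with $\theta/C_0\le|\kappa|\le C_0\theta$. Then the disc contains points $\zeta_0,\zeta_1$ such that*
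$$\zeta_0(\zeta_0-2i\omega)=\kappa(\zeta_0),\qquad|\zeta_1-\zeta_0|\le C_1\ln(1/\theta)/m,$$
*and $\kappa(\zeta_1)$ is an eigenvalue of $(\zeta_1-2i\omega+\Lambda^\top)(\zeta_1+\Lambda)$.*

*Proof of Theorem 4.2.* By Lemma 2.4, it suffices to construct $N\times N$ matrices, so we regard $E_0$ as a subspace of $\mathbb R^N$. We use Euclidean inner products. Write $N=3(m+1)$ and divide the particles into three groups of equal size. Put $\gamma=0$ in (i) and $\gamma=c_1$ in (ii) and (iii). For a matrix of size at most $N$, define
$$[A]:=\max_j|A_{jj}|+N\max_{j\ne k}|A_{jk}|.$$
Then $\|A\|\le[A]$ and $[AB]\le2[A][B]$.

*Step 1: The first two groups.* On $\mathbb C^{m+1}$, let
$$U:=\operatorname{diag}\big(e^{2\pi ij/(m+1)}\big)_{j=0}^m,\qquad f_k:=U^k\mathbf 1/\sqrt{m+1},\qquad P:=I-f_0f_0^*.$$
The vectors $f_0,\dots,f_m$ form an orthonormal basis, which $U$ shifts cyclically. The diagonal matrix $G:=2I-U-U^*$ has entries $G_{jj}\in[0,4]$, and $Gf_0=2f_0-f_1-f_m$. Define
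$$\Phi:=G-\tfrac12(Gf_0)(Gf_0)^*.$$
This real matrix has zero row sums and off-diagonal entries $-G_{jj}G_{kk}/(2m+2)\in[-24/N,0]$. In particular, $0\le\Phi\le4I$. On $F:=\operatorname{span}(f_1,\dots,f_m)$, its matrix in the basis $f_1,\dots,f_m$ is $\Lambda+\Lambda^\top$.

Regard $\Lambda$ as an operator on $F$ in this basis and set $\Lambda f_0=0$. Then
$$\Lambda=I-U-f_0f_0^*+f_1f_0^*+f_0f_m^*-\tfrac14f_1f_1^*-\tfrac14f_mf_m^*-\tfrac12f_mf_1^*.$$
In particle coordinates, $I-U$ is diagonal and all entries of $f_kf_l^*$ have modulus $3/N$. Thus $[\Lambda]$ is bounded by an absolute constant. The operator $X:=\Lambda+(\gamma+i\omega)P$ satisfies $X+X^*=\Phi+2\gamma P$ and
$$X^*X-\omega^2P=(\Lambda+\gamma P)^*(\Lambda+\gamma P)+i\omega(\Lambda^*-\Lambda).$$
Hence $[X^*X-\omega^2P]=O(\omega)$, uniformly in $N$ and $\gamma\in[0,1]$.

We identify the real and imaginary parts in $\mathbb C^{m+1}$ with the first two groups. Hermitian matrices then become real symmetric. Since their diagonals are real, $[\,\cdot\,]$ does not increase. The eigenvalues of the resulting real system are those of the complex system and their conjugates.

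*Step 2: The remaining modes.* We have the orthogonal decomposition $E_0=F\oplus Z\oplus F'$. Here, $Z$ is the two-dimensional space of centered vectors that are constant on each group, and $F'$ consists of the centered vectors supported on the third group. Set
$$D:=(\Phi\oplus\Phi\oplus2P)+2\gamma P_0,$$
where the direct sum refers to the three groups. Then $D$ equals $X+X^*$ on $F$, $2\gamma I$ on $Z$ and $(2+2\gamma)I$ on $F'$.

Choose an orthonormal basis $z_1,z_2$ of $Z$. Let $w_1,w_2\in F'$ be the vectors $\sqrt2\operatorname{Re}f_1$ and $\sqrt2\operatorname{Im}f_1$, placed on the third group. All four vectors have entries of size $O(N^{-1/2})$. Define $K:=X^*X$ on $F$, and
$$K:=Y^\top Y\ \text{ on }\operatorname{span}(z_k,w_k),\quad k=1,2,\qquad Y:=\begin{pmatrix}\gamma&\omega\\-\omega&1+\gamma\end{pmatrix}.$$
On the rest of $F'$, put $K:=\omega^2I$, and let $K\mathbf 1=0$. Then $[K-\omega^2P_0]\le C_2\omega$ for an absolute constant $C_2$. We fix $\omega\ge10$ so large that
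$$C_2\omega\le\omega^2/2,\qquad8C_d(C_2+1)\omega<\omega^2-\omega.\tag{12}$$

We have $Q(s)=(s+X^*)(s+X)$ on $F$ and $Q(s)=(s+Y^\top)(s+Y)$ on the two planes. The continuous-time eigenvalues therefore have real parts $-\gamma-1$ and $-\gamma-\frac34$ on $F$, $-\gamma-\frac12$ on the planes, and $-\gamma-1$ on the rest of $F'$. Hence $\alpha_{\rm ct}=\gamma+\frac12$.

On $E_0$, we have $\|D\|\le6$ and $\omega^2/2\le K\le2\omega^2$. For $h\le\omega^{-2}$, every unit vector satisfies $(D_y+hK_y)^2\le64<4K_y$. Thus the system is underdamped.

*Step 3: Realization.* In (i), we apply Lemma 2.4 with $\Psi_*=D$ and $H_*=K$. In (ii), we put $\beta:=1-c_2$ and use
$$\Psi_*=(D-c_1P_0)/\beta,\qquad H_*=(K-c_3P_0)/\beta.$$
Since $\eta=hc_1\le h_0$, we may assume that $\beta\ge1/2$. By (1), the centered dynamics is given by $(D,K)$ in both cases. In (ii), we obtain $c_1\le\psi\le50$ and
$$L\le2C_d\big(C_2\omega+|c_3-\omega^2|\big).$$
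In particular, (12) gives $4L<c_3$ whenever $|c_3-\omega^2|\le\omega$. The bounds on $\psi$ and $L$ in (i) follow in the same way.

*Step 4: The discrete-time rate.* Substitute $s=\zeta-\gamma-i\omega$. On $F$, we then have $Q(s)=(\zeta-2i\omega+\Lambda^\top)(\zeta+\Lambda)$. For small $h_0$, Lemma 4.3 applies with
$$\kappa=-\frac{hs^3}{1-hs},\qquad\theta=h,$$
and with $C_0$ depending only on $\omega$. Let $s_0,s_1$ correspond to $\zeta_0,\zeta_1$. By (4), the number $(1-hs_1)^{-1}$ is a discrete-time eigenvalue.

The equation for $\zeta_0$ says that $(1-hs_0)^{-1}$ is a non-real root of (2) with $D_y=2\gamma$ and $K_y=\gamma^2+\omega^2$. By (3),
$$\tfrac1h\ln|1-hs_0|=-\tfrac1{2h}\ln(1-2h\gamma)\le2\gamma.$$
The function $\frac1h\ln|1-hs|$ is $2$-Lipschitz on the disc. Consequently,
$$\alpha_{\rm dt}\le\tfrac1h\ln|1-hs_1|\le2\gamma+2C_1\ln(1/h)/m.$$
This proves the upper bounds in (i) and (ii). The lower bound in (i) follows from Theorem 3.3 with $\varepsilon=2\omega h$, because $\ln(2/\varepsilon)\ge\frac12\ln(1/h)$ and $N\ge C\ln(1/h)$.

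*Step 5: The other controller.* Exchanging the controllers multiplies $\beta$ by some $r\in\{1-\eta,(1-\eta)^{-1}\}$. By (1), the new matrices on $E_0$ are
$$D'=r(D-c_1I)+c_1I,\qquad K'=r(K-c_3I)+c_3I.$$
For small $h_0$, we have $0<D'\le7$ and $K'\ge\omega^2/4$. Hence the new system is stable and has no real continuous-time eigenvalue. Moreover,
$$s^2I+sD'+K'=r\big(Q(s)-\kappa I\big),\qquad\kappa=(1-r^{-1})(s^2+c_1s+c_3).$$
At $\zeta=0$, the last factor equals $c_3-\omega^2+ic_1\omega$ and has modulus at least $\omega$. It changes by at most $\omega/2$ for $|\zeta|<1/8$. Since $\eta\le|1-r^{-1}|\le2\eta$, Lemma 4.3 applies with $\theta=\eta$.

Now $s_1$ is a continuous-time eigenvalue of the new system. The number $s_0$ is a non-real root of a real monic quadratic with linear coefficient $(1+r)c_1$, so $-\operatorname{Re}s_0=(1+r)c_1/2\le2c_1$. The bound on $|s_1-s_0|$ gives (iii). ∎

## 5 Conclusion

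The two parts of the scalar rate comparison behave differently under coupling. A real dominant eigenvalue always makes the discrete-time closed loop slower. For underdamped systems, there is no ordering of the rates. Among stable $\varepsilon$-resolved linearizations with $\varepsilon\le1/2$, the largest possible discrepancy has order $1+n/\ln(1/\varepsilon)$. A loss of this order persists under uniform bounds on the interactions.

The examples are tuned and concern asymptotic rates near the target. The alignment function in Theorem 4.2 depends on $N$ and need not be monotone. We do not know whether the same loss occurs for a fixed decreasing alignment function. For the correction term, we have given examples but no general bound analogous to Theorem 3.3.

## A Proof of Lemma 4.3

All constants below depend only on $\omega$ and $C_0$. Put $a:=1+\zeta$ and $b:=1+\zeta-2i\omega$. We look for $y\ne0$ and $q$ with
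$$q=(\zeta+\Lambda)y,\qquad(\zeta-2i\omega+\Lambda^\top)q=\kappa y.$$
The rows with $1<k<m$ read
$$q_k=ay_k-y_{k-1},\qquad bq_k-q_{k+1}=\kappa y_k.\tag{13}$$
Two of the remaining four rows define
$$q_1=(a-\tfrac14)y_1,\qquad y_m=\frac{q_m+y_{m-1}+\frac12y_1}{a-\frac14}.$$
With $A:=(a-\frac14)(b-\frac14)-\kappa$, the other two become
$$Ay_1=q_2+\tfrac12q_m,\qquad Aq_m=\kappa\big(y_{m-1}+\tfrac12y_1\big).\tag{14}$$

We start by solving (13). A geometric sequence with ratio $\lambda$ gives a solution if
$$(a-\lambda^{-1})(b-\lambda)=\kappa(\zeta).\tag{15}$$
Let $\lambda=e^x$ with $|x|\le r_0$, where $r_0\le1/64$ is chosen below. For $|\zeta|\le1/16$, we have $|b-\lambda|\ge\omega$, and Cauchy's estimate gives $|\kappa'|\le16C_0\theta$. Equation (15) is equivalent to
$$\zeta=e^{-x}-1+\frac{\kappa(\zeta)}{b-e^x}.$$
For small $\theta$, the right hand side maps the disc $|\zeta|\le1/16$ into itself and is a contraction with constant $1/2$. It is also uniformly Lipschitz in $x$. Its fixed point $\zeta(x)$ is therefore uniformly Lipschitz and satisfies $|\zeta(x)|\le2|x|+C_0\theta$. The point $\zeta_0:=\zeta(0)$ solves $\zeta_0(\zeta_0-2i\omega)=\kappa(\zeta_0)$.

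From now on, let $\zeta=\zeta(x)$. The second root of (15) is $\tilde\lambda=b/(a\lambda)$, and $|\tilde\lambda|\ge2$. For every $g\in\mathbb C$, equations (13) are solved by
$$\begin{aligned}
y_k&=\lambda^{k-1}+g\tilde\lambda^{k-m},&&1\le k\le m-1,\\
q_k&=\frac{\kappa\lambda^{k-1}}{b-\lambda}+g(a-\tilde\lambda^{-1})\tilde\lambda^{k-m},&&2\le k\le m.
\end{aligned}$$

Next, we turn to (14). With $W:=\kappa\lambda^{m-1}$ and $\delta:=\tilde\lambda^{1-m}$, the boundary values are
$$y_1=1+g\delta,\qquad q_2=\frac{\kappa\lambda}{b-\lambda}+g(a\tilde\lambda-1)\delta,$$
$$q_m=\frac W{b-\lambda}+g(a-\tilde\lambda^{-1}),\qquad\kappa y_{m-1}=\frac W\lambda+\frac{\kappa g}{\tilde\lambda}.$$
For the moment, treat $W$ as an independent unknown. Then (14) is an inhomogeneous linear system for $(W,g)$. Its coefficients are continuous functions of $(x,\zeta,\kappa,\delta)$ and do not otherwise depend on $m$.

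At $(x,\zeta,\kappa,\delta)=0$, this system reads
$$A_0=\tfrac12q_m,\qquad A_0q_m=W,\qquad\text{where }A_0=\tfrac34\big(\tfrac34-2i\omega\big).$$
At this point, the coefficient of $g$ in $q_m$ is $1-(1-2i\omega)^{-1}\ne0$. Hence the system has a unique solution, and $W=2A_0^2\ne0$. We now choose $r_0$ and $\theta_1$ small and $m$ large. By continuity, the system then has a unique solution $(W(x),g(x))$ for all $|x|\le r_0$. This solution is continuous in $x$ and satisfies
$$\Big|\frac{W(x)}{2A_0^2}-1\Big|\le\frac12,\qquad|y_1-1|\le\frac12.$$

It remains to find $x$ with $\kappa(\zeta(x))\,e^{(m-1)x}=W(x)$. On $|\zeta|\le1/16$, we have $|\kappa'/\kappa|\le16C_0^2$, so $\kappa/\theta$ has a uniformly bounded continuous logarithm there. The same is true of $W$ on $|x|\le r_0$. Consequently,
$$\frac{W(x)}{\kappa(\zeta(x))}=\exp\big(\ln(1/\theta)+f(x)\big)$$
for a continuous and uniformly bounded function $f$.

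After decreasing $\theta_1$, we have $|f|\le\ln(1/\theta)$. For large $C_1$, the radius $r_1:=2\ln(1/\theta)/(m-1)$ is at most $r_0$. The map
$$x\mapsto\frac{\ln(1/\theta)+f(x)}{m-1}$$
sends the closed disc $|x|\le r_1$ continuously into itself. By Brouwer's theorem, it has a fixed point $x_1$. At $\zeta_1:=\zeta(x_1)$, both (13) and (14) hold, and $y_1\ne0$. Finally, the Lipschitz bound for $\zeta(x)$ gives $|\zeta_1-\zeta_0|\le C_1\ln(1/\theta)/m$ after enlarging $C_1$. ∎
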